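# The Price of Small Matrices in Two-Modular Fourier Transforms with Kronecker Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-modular Fourier transform (TMFT) turns convolution on $\mathbb F_2^n$, over a finite commutative ring of characteristic two, into matrix products. Its spectrum has length $2N-1$, where $N=2^n$, but its largest matrix has order $N$. We determine the cost of reducing this order for transforms whose kernels remain Kronecker products, with one pair of square matrices per bit, at least one of them invertible. If all spectral components have order at most $d$, the length must be at least
$$N\left(\tfrac12\log_2(N/d)-O(\sqrt n\log n)\right),$$
whichever linear maps encode the second operand and recover the result. A construction attains the leading term over finite fields of characteristic two with more than $n$ elements. Over these fields the optimal length for $d=N^\mu$, with $0\le\mu<1$ fixed, is therefore $(\frac{1-\mu}2+o(1))N\log_2N$. If the factors contain only zeros and ones, as in the TMFT, the length is at least $N(N/d)^{0.137}$.

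**Index Terms.** Two-modular Fourier transform, convolution, group ring, Kronecker product, lower bounds.

## I. Introduction

A Fourier transform is useful for convolution because it replaces one large product by many small ones. For complex functions on $G=(\mathbb F_2^n,+)$, the Hadamard transform does this perfectly: there are $N=2^n$ spectral components, and each is a scalar.

In characteristic two, the characters of $G$ over a field are all trivial. Hong, Viterbo and Belfiore [1] recovered a convolution theorem by using matrix-valued kernels, namely Kronecker products of $2\times2$ matrices indexed by the bits of the group element. Their TMFT has components of orders $1,2,4,\dots,N$. One column determines each component, so the spectrum can be stored in $2N-1$ ring elements. However, the product of the largest components is as large as the original convolution. It is natural to ask whether other Kronecker factors can give both a short spectrum and small components.

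The operation counts in [1], of order $3^n$, can be reduced by known methods. After a change of basis, convolution on $G$ in characteristic two is subset convolution (see [2]). This takes $O(n^22^n)$ ring operations [3], and a bound of $O(n^{3/2+\varepsilon}2^n)$ is given in [4]. These algorithms do not address the tradeoff between the length of the spectrum and the order of its components.

For scalar components, the question is one of tensor rank, and it has been studied over $\mathbb C$ for products of the so-called $W$ tensor [5]–[9]. In particular, Zuiddam [5] proved a lower bound of $3N-o(N)$, and Ballico, Bernardi, Christandl and Gesmundo [8] found a decomposition with $(1+n/2)N$ terms. Scalar bounds say little about matrix components. Expanding a component of order $2^m$ as in [8] multiplies its length by $1+m/2$. When $m$ is proportional to $n$, this loses the whole factor of order $n$ that is at stake.

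In this paper we treat matrix components directly. We consider transforms whose kernels are Kronecker products of one pair of square matrices per bit, with at least one invertible matrix in each pair. The pairs and their sizes may change from bit to bit and from component to component. The length $L$ is the sum of the orders of the components. Our main result, Theorem 2, states that if such a transform computes convolution and its components have order at most $d$, then
$$L\ \ge\ N\left(\tfrac12\log_2\frac Nd-(1+\sqrt n)(1+\ln n)\right).\tag{1}$$
Theorem 1 adapts the decomposition of [8] to characteristic two. It gives $L=N(1+\frac12\log_2(N/d))$ when $d\le N$ is a power of two and the ring is a field with more than $n$ elements. Thus, up to the error term in (1), each halving of the largest matrix costs $N/2$ spectral entries. We know of no earlier superlinear lower bound for components of order $N^\mu$, for any $\mu>0$.

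Over a fixed ring the cost is much higher. Theorem 3 gives $L\ge N(N/d)^c$, with $c>0$ depending only on the ring. Hence linear length forces $d=\Omega(N)$, and within our class the TMFT is optimal up to constant factors.

Section II recalls the group ring and the TMFT. Section III defines Kronecker transforms and gives the construction. Section IV proves (1), and Section V treats kernels over small fields.

## II. Background

Throughout, $\mathcal R$ is a finite commutative ring of characteristic two, $n\ge1$, $N=2^n$, and $[n]=\{1,\dots,n\}$.

### A. The group ring

Let $\mathcal A=\mathcal R[G]$ be the ring of functions $f:G\to\mathcal R$ under convolution. Let $\delta_g$ be the indicator of $g$, so that $\delta_0=1$. For the $i$-th unit vector $e_i$, put $x_i=\delta_0+\delta_{e_i}$. Then $x_i^2=0$, and
$$\mathcal A=\mathcal A_1\otimes\cdots\otimes\mathcal A_n,\qquad \mathcal A_i=\mathcal R[x_i]/(x_i^2).$$
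The monomials $x^S=\prod_{i\in S}x_i$, $S\subseteq[n]$, form a basis of $\mathcal A$.

In the basis $(x_i,1)$ of $\mathcal A_i$, multiplication by $\delta_0$ and by $\delta_{e_i}$ is given by
$$E_0=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad E_1=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$
Consequently $E_{\mathbf b}=E_{b_1}\otimes\cdots\otimes E_{b_k}$ is the regular representation of $\mathbb F_2^k$.

### B. The TMFT and other representations

The components of the TMFT [1] are
$$\hat f_k=\sum_{g\in G}f(g)E_{\tau_k(g)},\qquad k=0,\dots,n,$$
where $\tau_k$ is the projection onto the last $k$ bits, followed by an automorphism of $\mathbb F_2^k$. The following standard fact shows that other representations of $G$ cannot give smaller matrices.

**Lemma 1.** Let $\pi_1,\dots,\pi_r$ be matrix representations of $G$ over $\mathcal R$. If the map $f\mapsto(\sum_gf(g)\pi_s(g))_{s}$ has an $\mathcal R$-linear left inverse, then some $\pi_s$ has dimension at least $N$.

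*Proof:* Reducing modulo a maximal ideal, we may assume that $\mathcal R$ is a field. Some representation contains a vector $v$ with $x^{[n]}v\ne0$. Every nonzero ideal of $\mathcal A$ contains $x^{[n]}$: multiply a nonzero element by $x^{[n]\setminus S}$, where $x^S$ is one of its monomials of least degree. Hence the annihilator of $v$ is zero, and $\dim\mathcal Av=N$. $\square$

We therefore keep the Kronecker form of the kernels and drop the requirement that they be homomorphisms.

## III. Kronecker Transforms

### A. Definitions

**Definition 1.** A *Kronecker transform* is a list of components
$$\hat f_s=\sum_{g\in G}f(g)\,R_{s,1}(g_1)\otimes\cdots\otimes R_{s,n}(g_n),\qquad s=1,\dots,r.$$
Here $R_{s,i}(0)$ and $R_{s,i}(1)$ are $d_{s,i}\times d_{s,i}$ matrices over $\mathcal R$, at least one of which is invertible. Component $s$ has *order* $d_s=\prod_id_{s,i}$. The transform has *order* $\max_sd_s$ and *length* $L=\sum_sd_s$. We write $\hat f$ for the $L\times L$ block diagonal matrix with blocks $\hat f_s$.

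**Definition 2.** The transform *computes convolution* if there are $\mathcal R$-linear maps $\beta:\mathcal A\to\mathcal R^L$ and $\gamma:\mathcal R^L\to\mathcal A$ such that
$$f*h=\gamma\big(\hat f\,\beta(h)\big)\qquad\text{for all }f,h\in\mathcal A.\tag{2}$$

No structure is imposed on $\beta$ or $\gamma$. The length counts one matrix–vector product per component. A method that needs several columns of a matrix product $\hat f_s\hat h_s$ is described by repeating that component.

It is convenient to define the linear maps
$$\rho_{s,i}(a\delta_0+b\delta_{e_i})=aR_{s,i}(0)+bR_{s,i}(1)$$
on $\mathcal A_i$. If $f=a_1\cdots a_n$ with $a_i\in\mathcal A_i$, then
$$\hat f_s=\rho_{s,1}(a_1)\otimes\cdots\otimes\rho_{s,n}(a_n).\tag{3}$$

*Example 1.* Composing the regular representation with a group automorphism gives an equivalent representation. After a change of basis, the $k$-th TMFT component therefore has the scalar pair $(1,1)$ on the first $n-k$ bits and the pair $(E_0,E_1)$ on the others. Let $\beta(h)$ list the last columns of the components of $\hat h$. The last column of $\hat f_n\hat h_n$ is the coefficient vector of $f*h$ in the monomial basis, so (2) holds. The order is $N$ and the length is $2N-1$. $\square$

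### B. Transforms of smaller order

The next construction uses the partial fraction identity behind [8, Th. 3.3]. The deformation used there corresponds to the relation $x^2=c$, which has a repeated root in characteristic two. We use $x^2=cx$ instead.

**Theorem 1 (Construction).** Let $0\le\ell\le n$. Suppose that $\mathcal R$ contains $t_0,\dots,t_\ell$ whose pairwise differences are invertible. Then a Kronecker transform of order $N/2^\ell$ and length $N(1+\ell/2)$ computes convolution.

*Proof:* For $a=a_0+a_1x$ and $b=b_0+b_1x$, define the bilinear maps
$$B_0(a,b)=a_0b_0+(a_0b_1+a_1b_0)x,\qquad D(a,b)=a_1b_1x,\qquad B_c=B_0+cD.$$
The map $B_0$ is multiplication modulo $x^2$, and $D$ uses one product. For invertible $c$, the map $B_c$ uses two:
$$B_c(a,b)=a_0b_0\,(1+c^{-1}x)+(a_0+ca_1)(b_0+cb_1)\,c^{-1}x.\tag{4}$$
Put $c_{ji}=(t_j-t_i)^{-1}=c_{ij}$. We claim that
$$B_0^{\otimes\ell}=\bigotimes_{i=1}^\ell B_{c_{0i}}+\sum_{j=1}^\ell c_{0j}\Big(\bigotimes_{i=1}^{j-1}B_{c_{ji}}\Big)\otimes D\otimes\Big(\bigotimes_{i=j+1}^{\ell}B_{c_{ji}}\Big).\tag{5}$$
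Expand the right side, and consider the term with $D$ in the positions of a set $S$ and $B_0$ elsewhere. Its coefficient is $1$ if $S$ is empty. Otherwise, with $S'=S\cup\{0\}$, its coefficient is
$$\sum_{j\in S'}\ \prod_{i\in S'\setminus\{j\}}(t_j-t_i)^{-1}.$$
This is the coefficient of degree $|S|$ in the Lagrange interpolant of the constant $1$ at the nodes $t_j$, $j\in S'$. It is therefore zero, which proves (5).

By (4) and (5), $B_0^{\otimes\ell}$ is computed with $2^\ell+\ell2^{\ell-1}$ products. Each applies to both operands a tensor product of functionals of the forms $a_0$, $a_0+ca_1$ and $a_1$. On the two group elements $1$ and $1+x$, these take the values $(1,1)$, $(1,1+c)$ and $(0,1)$. Each pair has an invertible member.

Apply this identity with coefficients in $\mathcal A_{\ell+1}\otimes\cdots\otimes\mathcal A_n$. Each product becomes a matrix–vector product in the regular representation of that ring, whose kernel is $E_{g_{\ell+1}}\otimes\cdots\otimes E_{g_n}$. We obtain $2^\ell(1+\ell/2)$ components, each of order $2^{n-\ell}$. $\square$

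*Example 2.* Take $n=3$, $\ell=2$, $\mathcal R=\mathbb F_4=\{0,1,\omega,\omega^2\}$ and $(t_0,t_1,t_2)=(0,1,\omega)$. There are eight components of order two. Each uses $(E_0,E_1)$ on the third bit, and the pairs on the first two bits are as follows.

| Term of (5) | First bit | Second bit | Components |
|---|---|---|---|
| first | $(1,1)$ or $(1,0)$ | $(1,1)$ or $(1,\omega)$ | 4 |
| $j=1$ | $(0,1)$ | $(1,1)$ or $(1,\omega^2)$ | 2 |
| $j=2$ | $(1,1)$ or $(1,\omega^2)$ | $(0,1)$ | 2 |

The order is $2$ and the length is $16$, compared with $8$ and $15$ for the TMFT. $\square$

## IV. The Lower Bound

In Theorem 1, all components place their matrices on the same bits. A general transform can distribute them, so that every bit is handled by matrices in a constant fraction of the spectrum. We show that this does not improve the leading term.

**Theorem 2 (Length–order tradeoff).** Over any finite commutative ring of characteristic two, a Kronecker transform of order at most $d$ that computes convolution has length
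$$L\ge N\left(\tfrac12\log_2\frac Nd-(1+\sqrt n)(1+\ln n)\right).$$

The proof introduces the bits one at a time and follows the subspace of the spectrum that they generate. A new bit either enlarges this subspace or is handled by a nilpotent part of the kernel. In the second case, that nilpotent part performs a portion of a smaller convolution, to which the same alternative applies. We keep track of all these smaller problems together. Their inequalities telescope, and the space available to them decreases geometrically.

The statement is trivial for $d\ge N$. We assume $1\le d<N$ and write
$$\lambda=\frac LN,\qquad \mu=\frac{\log_2d}{n}\in[0,1),$$
with the convention $\mu^0=1$.

### A. Normalization

Reduce (2) modulo a maximal ideal of $\mathcal R$, and extend scalars to an algebraic closure $K$ of the residue field. This preserves the bilinear identity (2) and the invertibility of matrices. In this section $\mathcal A=K[G]$ and $V=K^L$.

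**Lemma 2.** There are commuting operators $X_1,\dots,X_n$ on $V$ and a linear map $\beta':\mathcal A\to V$ such that
$$\gamma\big(X^S\beta'(h)\big)=x^Sh\qquad(S\subseteq[n],\ h\in\mathcal A),\tag{6}$$
where $X^S=\prod_{i\in S}X_i$. On each component, $X_i$ acts only on the $i$-th Kronecker factor.

*Proof:* For $\theta\in K$, put $w_i=1+\theta x_i$. Then
$$\rho_{s,i}(w_i)=(1+\theta)R_{s,i}(0)+\theta R_{s,i}(1).$$
Its determinant is a polynomial in $\theta$ that is nonzero at $\theta=0$ or at $\theta=1$. Since $K$ is infinite, we can choose $\theta$ so that all these matrices are invertible.

Let $X_i$ act on factor $i$ of component $s$ by $\rho_{s,i}(x_i)\rho_{s,i}(w_i)^{-1}$, and as the identity on the other factors. These operators commute. The element $w=w_1\cdots w_n$ is invertible, and $x_iw_i=x_i$. Hence (3) gives $X^S\hat w=\widehat{x^Sw}$. With $\beta'(h)=\hat w\,\beta(w^{-1}h)$, equation (6) follows from (2). $\square$

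### B. The nilpotent parts

Let $\Pi_i$ be the projection onto the generalized kernel of $X_i$, along the sum of its other generalized eigenspaces. It is a polynomial in $X_i$. The operator $Y_i=X_i\Pi_i$ is nilpotent, and $X_i$ is invertible on the image of $I-\Pi_i$. Define
$$V_S=\operatorname{Im}\prod_{i\in S}Y_i,\qquad V_\emptyset=V.$$
Each $V_S$ is invariant under all the $X_j$. The bound on the order enters the proof only through the next lemma.

**Lemma 3.** For $0\le k\le n$, the average of $2^k\dim V_S$ over all sets $S$ of size $k$ is at most $L\mu^k$.

*Proof:* On component $s$, the operator $Y_i$ acts on factor $i$ by a nilpotent matrix, whose rank is at most $d_{s,i}-1$. Therefore
$$2^{|S|}\dim V_S\le\sum_sd_s\prod_{i\in S}y_{s,i},\qquad y_{s,i}=2\left(1-\frac1{d_{s,i}}\right).$$
Every positive integer $e$ satisfies $2(1-1/e)\le\log_2e$. This is checked directly for $e\le3$, and for $e\ge4$ the left side is less than $2$. Hence $\sum_iy_{s,i}\le\log_2d_s\le\mu n$.

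Maclaurin's inequality [11, Th. 52] states that, for nonnegative numbers $y_1,\dots,y_n$, the average of $\prod_{i\in S}y_i$ over $|S|=k$ is at most $(\frac1n\sum_iy_i)^k$. Applying it to each component proves the lemma. $\square$

### C. Adding one bit

For $S\subseteq P\subseteq[n]$, define the subspaces
$$\begin{aligned}
M(P)&=\sum_{T\subseteq P}X^T\beta'(\mathcal A),\\
M_S(P)&=\{v\in M(P)\cap V_S:\ \gamma(v)\in x^S\mathcal A\},\\
U_S(P)&=\gamma(M_S(P))\subseteq x^S\mathcal A.
\end{aligned}$$
We abbreviate $P\cup\{i\}$ to $P+i$. By (6),
$$\gamma(X_iv)=x_i\gamma(v)\qquad\text{for }v\in M(P),\ i\notin P.\tag{7}$$

The following lemma is a relative form of a classical principle from the theory of matrix pencils: a nontrivial Jordan block costs an extra scalar multiplication [10]. The last term accounts for the blocks that the kernel itself supplies.

**Lemma 4.** For $S\subseteq P$ and $i\notin P$,
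$$\dim M_S(P+i)-\dim M_S(P)\ \ge\ \dim x_iU_S(P)-\dim U_{S+i}(P+i).$$

*Proof:* Put
$$W=M_S(P),\qquad F=\{v\in W:\Pi_iv=v\},$$
$$W'=W+X_iW,\qquad H=F+X_iW\subseteq W'.$$
By (7) and the invariance of $V_S$, we have $W'\subseteq M_S(P+i)$. For $v\in F$, we have $X_iv=Y_iv\in V_{S+i}$ and $\gamma(X_iv)\in x^{S+i}\mathcal A$. Thus
$$X_iF\subseteq M_{S+i}(P+i).\tag{8}$$

We first show that $\dim H\ge\dim W$. The image of $H$ under $I-\Pi_i$ is $X_i(I-\Pi_i)W$. Since $X_i$ is invertible on the image of $I-\Pi_i$, this space has dimension
$$\dim(I-\Pi_i)W=\dim W-\dim F.$$
The kernel of $I-\Pi_i$ on $H$ contains $F$, which gives the claim.

Now consider the linear map $\phi(v)=x_i\gamma(v)$. It vanishes on $X_iW$, by (7) and $x_i^2=0$. Using (7) and (8), we obtain
$$\phi(W')=x_iU_S(P),\qquad \phi(H)=\gamma(X_iF)\subseteq U_{S+i}(P+i).$$
As $\phi$ maps $W'/H$ onto $\phi(W')/\phi(H)$, it follows that
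$$\dim W'-\dim W\ge\dim W'-\dim H\ge\dim x_iU_S(P)-\dim U_{S+i}(P+i).\qquad\square$$

The space $U_S(P)$ need not be an ideal, and a particular $x_i$ may annihilate it. On average, however, multiplication by $x_i$ preserves at least half of its dimension, up to an additive error.

**Lemma 5.** Let $U$ be a subspace of $x^S\mathcal A$, and let $J\subseteq[n]\setminus S$ be nonempty. Then
$$\frac1{|J|}\sum_{i\in J}\dim x_iU\ \ge\ \frac12\dim U-\frac{2^{n-|S|}}{4\sqrt{|J|}}.$$

*Proof:* See the Appendix. $\square$

### D. Proof of Theorem 2

Say that a pair $S\subseteq P$ has *type* $(k,j)$ if $|S|=k$ and $|P\setminus S|=j$. For $k+j\le n$, define the averages over all pairs of this type
$$a_{k,j}=2^{k-n}\,\mathbb E\dim M_S(P),\qquad u_{k,j}=2^{k-n}\,\mathbb E\dim U_S(P).$$
They satisfy
$$u_{0,j}=1,\qquad u_{k,j}\le1,\qquad 0\le u_{k,j}\le a_{k,j}\le\lambda\mu^k.\tag{9}$$
The first relation holds because $\gamma\beta'$ is the identity. The second follows from $\dim x^S\mathcal A=2^{n-k}$, and the third from $M_S(P)\subseteq V_S$ and Lemma 3.

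Suppose that $k+j<n$. Choose $(S,P)$ uniformly of type $(k,j)$, and then choose $i$ uniformly outside $P$. The pair $(S,P+i)$ is uniform of type $(k,j+1)$, and $(S+i,P+i)$ is uniform of type $(k+1,j)$. Average Lemma 4, apply Lemma 5 with $J=[n]\setminus P$, and multiply by $2^{k-n}$. This gives
$$a_{k,j+1}-a_{k,j}\ \ge\ \frac{u_{k,j}-u_{k+1,j}}2-\frac1{4\sqrt{n-k-j}}.\tag{10}$$

Put $\sigma_k=\sum_{j=0}^{n-k}u_{k,j}$ for $0\le k\le n$, and $\sigma_k=0$ for $k>n$. For $k<n$, sum (10) over $j=0,\dots,n-k-1$. By (9) and $\sum_{p=1}^np^{-1/2}\le2\sqrt n$,
$$\lambda\mu^k\ \ge\ a_{k,n-k}-a_{k,0}\ \ge\ \frac{\sigma_k-u_{k,n-k}-\sigma_{k+1}}2-\frac{\sqrt n}2.$$
Therefore
$$\sigma_k-\sigma_{k+1}\le2\lambda\mu^k+1+\sqrt n.\tag{11}$$
This also holds for $k\ge n$, since then $\sigma_k\le1$.

If $\lambda>n/2$, the theorem holds. Assume $\lambda\le n/2$, and put
$$\epsilon=1-\mu,\qquad k_0=\left\lceil\frac{2\ln n}{\epsilon}\right\rceil.$$
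Then $\mu^{k_0}\le e^{-\epsilon k_0}\le n^{-2}$. By (9), we have $\sigma_0=n+1$ and
$$\sigma_{k_0}\le(n+1)\lambda\mu^{k_0}\le1.$$
Summing (11) over $0\le k<k_0$ yields
$$n\le\frac{2\lambda}\epsilon+k_0(1+\sqrt n).$$
Finally, $\epsilon n=\log_2(N/d)$ and $\epsilon k_0\le2\ln n+1$. Multiplying by $\epsilon/2$, we obtain
$$\lambda\ge\tfrac12\log_2\frac Nd-(1+\sqrt n)\left(\ln n+\tfrac12\right),$$
which proves the theorem. $\square$

**Corollary 1.** Let $n\ge2$, and let $\mathcal R$ be a finite field of characteristic two with more than $n$ elements. For $1\le d\le N$, the least length of a Kronecker transform of order at most $d$ that computes convolution is
$$N\left(\tfrac12\log_2\frac Nd+O(\sqrt n\log n)\right),$$
with an absolute implied constant. For $d=N^\mu$ with fixed $0\le\mu<1$, it is $(\frac{1-\mu}2+o(1))N\log_2N$.

*Proof:* Combine Theorem 2 with Theorem 1 for $\ell=\lceil\log_2(N/d)\rceil$. $\square$

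## V. Kernels over Small Fields

The kernels of the TMFT contain only zeros and ones, so the transform is evaluated by additions alone. Theorem 1, in contrast, uses a growing supply of constants. We now show that without them the length grows as a power of $N/d$.

For $q$ a power of two, put
$$t=1+q+\frac{q^2-q}2+\frac{q^3-q}3,\qquad \kappa=\frac{2t-1}{2t-2},\qquad c_q=\log_2\kappa>0.$$
Here $t-1$ is the number of monic irreducible polynomials of degree at most three over $\mathbb F_q$. For $q=2$, we have $t=6$ and $c_2=\log_21.1>0.137$.

**Theorem 3 (Small fields).** Consider a Kronecker transform of order at most $d$ that computes convolution. Suppose that, modulo some maximal ideal of $\mathcal R$, all entries of the matrices $R_{s,i}(0)$ and $R_{s,i}(1)$ lie in a subfield $\mathbb F_q$. Then
$$L\ge N(N/d)^{c_q}.$$

*Proof:* Pass to an algebraic closure $K$ of that residue field. Choose one root $\zeta\in K$ of each monic irreducible polynomial of degree at most three over $\mathbb F_q$. Let $\Omega$ consist of the pairs $(\zeta,1)$ and the pair $(1,0)$, so that $|\Omega|=t$.

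For $(a,b)\in\Omega$, multiplication by $a\delta_0+b\delta_{e_i}=(a+b)+bx_i$ on $\mathcal A_i$ has rank two, except for $(a,b)=(1,1)$, when it has rank one. These ranks sum to $2t-1$.

Next, fix a pair $R(0),R(1)$ of $e\times e$ matrices over $\mathbb F_q$, and let
$$\Sigma=\sum_{(a,b)\in\Omega}\operatorname{rank}\big(aR(0)+bR(1)\big).$$
Always $\Sigma\le te$. If $e\le3$, then $\Sigma\le te-1$. Indeed, either $R(0)$ is singular, or $\det(zR(0)+R(1))$ has degree $e$ and vanishes at one of the chosen roots. We claim that
$$\Sigma\le(t-1)\,e\,\kappa^{\log_2e}.\tag{12}$$
For $e=1$ and $e=2$, the right side equals $te-1$. For $e\ge3$, Bernoulli's inequality shows that it is at least $e(t-1+\frac12\log_2e)$. This is at least $3t-1$ for $e=3$, and at least $te$ for $e\ge4$. Thus (12) holds.

Now let $f=\prod_i(a_i\delta_0+b_i\delta_{e_i})$, with every $(a_i,b_i)\in\Omega$. By (2), the rank of multiplication by $f$ is at most $\sum_s\operatorname{rank}\hat f_s$. Rank is multiplicative under Kronecker products. Summing over all $t^n$ choices of $f$ and using (3) and (12), we obtain
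$$(2t-1)^n\le\sum_s(t-1)^nd_s\,\kappa^{\log_2d_s}\le(t-1)^nL\,\kappa^{\log_2d}.$$
Hence $L\ge2^n\kappa^{\,n-\log_2d}=N(N/d)^{c_q}$. $\square$

*Remark 1.* For a fixed ring $\mathcal R$, the hypothesis always holds with $q$ the size of a residue field. A Kronecker transform that computes convolution and is no longer than the TMFT must then have order greater than $2^{-1/c_q}N$.

*Remark 2.* For factors with entries in $\{0,1\}$, the theorem applies with $q=2$ over every $\mathcal R$, whatever constants occur in $\beta$ and $\gamma$. In the other direction, (5) with $\ell=1$ and nodes $0,1$ is a three-product identity of Karatsuba type with such entries. Applying it separately to $k$ bits gives order $d=N/2^k$ and length $N(N/d)^{\log_2(3/2)}$. The best exponent for these kernels therefore lies between $0.137$ and $0.585$.

## VI. Conclusions

We have measured how far the matrices of the TMFT can be reduced within the Kronecker transforms of Definition 1. Over fields of characteristic two with more than $n$ elements, components of order $N^\mu$, with $\mu<1$ fixed, require length $(\frac{1-\mu}2+o(1))N\log_2N$, and this length is attained. Over a fixed ring, the length grows as a power of $N/d$, so a spectrum of linear length needs a component of order $\Omega(N)$.

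Theorem 2 gives no information when $\log_2(N/d)$ is below its error term, and we do not know whether Theorem 1 is exactly optimal for all $\ell$. Our bounds concern the length of the spectrum, not the size of arithmetic circuits. They also leave open whether kernels without Kronecker structure can do better.

## Appendix: Proof of Lemma 5

Order the monomials $x^T$ by the integer $\sum_{j\in T}2^j$. Choose a basis of $U$ with distinct leading monomials $x^T$, $T\in\mathcal F$. Then $|\mathcal F|=\dim U$, and every $T\in\mathcal F$ contains $S$.

If an element has leading monomial $x^T$ and $i\notin T$, then its product with $x_i$ has leading monomial $x^{T+i}$. Hence
$$\dim x_iU\ge|\{T\in\mathcal F:i\notin T\}|.$$
Put $p=|J|$ and sum over $i\in J$:
$$\sum_{i\in J}\dim x_iU\ \ge\ \frac p2\dim U-\sum_{T\in\mathcal F}\left(|T\cap J|-\frac p2\right).$$
The last sum is at most the sum of the positive parts of $|T\cap J|-p/2$ over all $2^{n-|S|}$ sets $T\supseteq S$. For a uniformly chosen such set, $\xi=|T\cap J|$ has mean $p/2$ and variance $p/4$. Therefore
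$$\mathbb E\left(\xi-\frac p2\right)_+=\frac12\,\mathbb E\left|\xi-\frac p2\right|\le\frac{\sqrt p}4.$$
Substituting and dividing by $p$ proves the lemma. $\square$
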